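# The Round Complexity of Convex Hierarchical Federated Learning in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many cloud aggregations a worker-edge-cloud network needs to train a convex model with $d$ parameters and condition number $\kappa$ to accuracy $\varepsilon$. Messages and local computation are arbitrary, and the cloud links may carry $\exp(d^{o(1)})$ bits. We prove that every randomized protocol needs $\Omega(\min\{\sqrt\kappa,d^{1/2-o(1)}\}\log(1/\varepsilon))$ aggregations, even with two edge nodes. Nesterov momentum is therefore optimal up to a constant factor throughout the range $\kappa\le d^{1-o(1)}$, including among protocols that exchange full Hessians. This range is essentially the largest possible. For larger $\kappa$ and $d^{o(1)}$ edge nodes, an interior-point protocol matches the bound up to $d^{o(1)}$ and logarithmic factors. The proof encodes $k$ steps of pointer chasing in two convex functions of only $k^2d^{o(1)}$ variables, and then reuses these variables at every scale of accuracy. We obtain the corresponding result for Lipschitz losses and draw consequences for the choice of aggregation periods.

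## I. Introduction

Federated learning (FL) trains one model on data that stay with many workers [2]. Its hierarchical form places edge nodes between the workers and the cloud [3]. An edge node can synchronize its own workers cheaply, whereas each cloud aggregation pays the latency of a wide-area network. The number of cloud aggregations is thus a central cost of training.

Yang *et al.* [1] introduced HierMo to lower this cost with momentum at the workers and the edge nodes. They compared its convergence upper bound with that of a method without momentum, and selected aggregation periods by minimizing their bound. Such comparisons leave a basic question open: how few cloud aggregations can *any* method use, and does momentum reach that number?

For smooth, strongly convex losses, Nesterov momentum needs $O(\sqrt\kappa\log(1/\varepsilon))$ aggregations [5]. Arjevani and Shamir [6] proved a matching lower bound in sufficiently large dimension, for algorithms whose iterates obey a span condition. Without that condition their argument covers a single round, and they asked for an assumption-free bound for several rounds.

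Both qualifications matter. Their hard losses are quadratic, so edge nodes that send Hessians minimize them in one aggregation. Moreover, momentum cannot be optimal when the dimension is small, because interior-point methods depend only logarithmically on $\kappa$. One might expect a wide intermediate range in which large messages and heavy local computation improve on both methods.

We show that there is no such range. Up to subpolynomial factors, a network with $d^{o(1)}$ edge nodes needs

$$\min\{\sqrt\kappa,\sqrt d\}\,\log(1/\varepsilon)$$

cloud aggregations. The main difficulty is to fit a hard instance into few dimensions. Encoding pointers by nearly orthogonal vectors takes about $k^3$ dimensions for $k$ rounds, which stops at $d^{1/3}$. We use a recursion of error-correcting codes to make almost all unwanted inner products exactly zero. This lowers the exponent from three to two.

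Our contributions are as follows.

- We prove the lower bound for all randomized protocols (Theorem 3). For any number of edge nodes, momentum is optimal up to a constant factor when $\kappa\le d^{1-o(1)}$.
- We show that the exponent $1/2$ of $d$ is optimal. A classical barrier method attains it with messages of polynomial size when there are $d^{o(1)}$ edge nodes (Theorem 4).
- We prove the analogous bounds for Lipschitz convex losses, where the transition occurs at $1/\varepsilon\approx\sqrt d$ (Theorem 5).
- We derive lower bounds on training time that hold for every choice of aggregation periods, with or without similarity between the data sets.

Section II reviews earlier work and Section III defines the model. Section IV states the theorems, Section V applies them to aggregation periods, and Section VI concludes. Complete proofs are in the Appendix.

## II. Related Work

### A. Momentum and Second-Order Methods in Federated Learning

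Hierarchical FL has been analyzed with plain averaging [3], momentum [1] and gradient correction [4]. When local Hessians differ by at most $\delta$, accelerated gradient sliding needs $O(\sqrt{\delta/\mu}\log(1/\varepsilon))$ rounds, where $\mu$ is the strong convexity parameter [7]. Newton-type methods obtain other guarantees under self-concordance or Lipschitz Hessians [8], [9]. Interior-point methods have also been adapted to distributed linear programming [10].

### B. Lower Bounds for Distributed Optimization

The round lower bounds in [6], [11], [12] restrict either the iterates or a machine's access to its own loss. The bounds in [10], [13]–[15] count bits, and do not force many rounds when messages can be large. Bubeck *et al.* [17] prove a depth bound of order $\sqrt d$, up to logarithms, for parallel queries to an oracle. That bound does not apply to a node that knows its entire loss.

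The closest unconditional result we know is due to Assadi, Karpov and Zhang [16]. They prove a trade-off between rounds and communication for linear programs in two dimensions. Our concern is how the number of rounds grows with $d$ and $\kappa$.

Our proof uses pointer chasing [18] and the convex interpolation theorem of Taylor, Hendrickx and Glineur [19]. Drori and Taylor [20] used interpolation to build hard functions in the oracle model. Our recursive encoding is related in spirit to Schulman's tree codes [21]. The upper bounds are distributed implementations of known methods [5], [22]. The new result is the lower bound that makes them optimal.

## III. Problem Formulation

### A. Overview

A cloud server is connected to $L\ge2$ edge nodes. Worker $i$ under edge node $\ell$ holds a loss $F_{i,\ell}:\mathbb R^d\to\mathbb R$, and $F_\ell$ is the average of the losses under that node. The network minimizes

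$$F(x)=\frac1L\sum_{\ell=1}^L F_\ell(x).$$

We write $x^*$ for a minimizer and $[Q]=\{1,\dots,Q\}$. Norms are Euclidean unless marked otherwise.

**Table I. Key notation**

| Symbol | Meaning |
|---|---|
| $\beta,\ \mu,\ \kappa=\beta/\mu$ | smoothness, strong convexity, condition number |
| $P,\ K$ | numbers of cloud and edge aggregations |
| $B$ | total number of bits on the edge-cloud links |
| $\tau,\ \pi$ | worker-edge and edge-cloud aggregation periods |
| $Q,\ k$ | number of pointer values, pointer steps per scale |

### B. Protocols

In one *cloud aggregation*, the cloud sends a message to every edge node and receives a reply from each. Before replying, an edge node may communicate with its workers and compute without limit. A reply is an arbitrary function of the losses under that node, the messages it has received, and shared randomness. The cloud holds no data.

Messages are nonempty self-delimiting bit strings. A *$(P,B)$-protocol* uses at most $P$ cloud aggregations and at most $B$ bits on the edge-cloud links. At the end, the cloud outputs a model $\hat x$. Finite-precision implementations of HierMo and of the methods in [3], [4], [7]–[9] are examples.

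### C. Two Algorithms

The *momentum protocol* runs Nesterov's method at the cloud with one aggregation per gradient. It restarts every $\lceil8\sqrt\kappa\rceil$ steps.

The *barrier protocol* is Algorithm 1. The losses are scaled so that $|F_\ell(x)-F_\ell(0)|\le3/2$ on the unit ball, and $\varepsilon_0$ is the target objective gap. The cloud variable is $u=(x,y_1,\dots,y_L)$. Put $\nu=L(d+1)$, $\Lambda=7\sqrt L$ and $c=(0,1/L,\dots,1/L)$.

**Algorithm 1. Barrier protocol**

1. Edge node $\ell$ collects from its workers a convex piecewise-linear function $\tilde F_\ell$ that is within $\varepsilon_0/4$ of $F_\ell-F_\ell(0)$ on the unit ball.
2. It forms the universal barrier $\Phi_\ell$ of $\{(x,y):\|x\|\le1,\ \tilde F_\ell(x)\le y\le4\}$. Write $\Phi(u)=\sum_\ell\Phi_\ell(x,y_\ell)$.
3. The cloud sets $u=u_0=(0,3,\dots,3)$ and $\theta=-\nabla\Phi(u_0)$.
4. It repeatedly multiplies $\theta$ by $1-1/(16\sqrt\nu)$ until $\|\theta\|\le1/(32\Lambda)$. It then sets $\theta=c/(32\Lambda)$, and repeatedly multiplies $\theta$ by $1+1/(16\sqrt\nu)$ until $\theta=tc$ with $t\ge4\nu/\varepsilon_0$.
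5. After each change of $\theta$, one aggregation supplies the gradients and Hessians of the $\Phi_\ell$ at $u$. The cloud takes one Newton step on $\langle\theta,u\rangle+\Phi(u)$.
6. The cloud outputs the $x$-part of the last $u$.

## IV. Round Complexity Analysis

We first state the assumptions and the pointer problem. We then encode pointer paths by vectors, turn the vectors into losses, and compare the resulting lower bound with the two protocols.

### A. Preliminaries

**Assumption 1.** Every $F_{i,\ell}$ is $\mu$-strongly convex and $\beta$-smooth.

**Assumption 2.** We have $\|x^*\|\le1$ and $\|\nabla F_{i,\ell}(0)\|\le\beta$ for all $i,\ell$.

A protocol is *$\varepsilon$-accurate* if $\|\hat x-x^*\|\le\varepsilon$ with probability at least $1/2$ on every instance satisfying these assumptions.

We use the following published fact.

**Interpolation theorem** ([19, Theorem 4]). Given finitely many triples $(x_i,g_i,v_i)$, a convex $H$-smooth function $f$ with $f(x_i)=v_i$ and $\nabla f(x_i)=g_i$ exists if and only if, for all $i,j$,

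$$v_j-v_i-\langle g_i,x_j-x_i\rangle\ge\frac{\|g_i-g_j\|^2}{2H}.$$

### B. Pointer Paths

Let $h_1,h_2,\ldots:[Q]\to[Q]$ be independent, uniformly random tables. Alice holds the odd tables and Bob holds the even tables. The *true path* is defined by $w^*_0=1$ and $w_t^*=h_t(w^*_{t-1})$. The following form of the pointer-chasing bound [18] is proved in Appendix A.

**Lemma 1.** Let $B$ be a sufficiently large integer, let $Q=B^4$, and let $P<t\le2B$. Suppose Alice and Bob exchange at most $B$ bits in $P$ simultaneous rounds. Then no function of the transcript and the shared randomness equals $w^*_t$ with probability $1/2$ or more.

Two sequences $w,w'$ *split at step $t$* if $w_{t-1}=w'_{t-1}$ and $w_t\ne w'_t$. For $\sigma\in\{+1,-1\}$, they form a *$\sigma$-pair* if $(-1)^t=\sigma$ at every step where they split. Two paths that obey Alice's tables form a $(+1)$-pair. Two paths that obey Bob's tables form a $(-1)$-pair.

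We will assign to every path $w$ a public point $x_w$ and a public vector $g_w$. Alice's loss will have gradient $g_w$ at $x_w$ for each path that obeys her tables. Bob's loss will have gradient $-g_w$ at $x_w$ for each path that obeys his. The gradients cancel at $x_{w^*}$, which is therefore the minimizer. The task is to make both prescriptions compatible with convexity in a small dimension.

### C. Lower Bound

Theorem 1 handles one segment of $k$ steps.

**Theorem 1.** Let $k,Q\ge2$ and $r\ge1$ be integers. Put $n=\lceil k^{1/r}\rceil$ and $\lambda=\lceil2(r+2)\log_2Q\rceil$. There are maps $X,G:[Q]^{k+1}\to\mathbb R^m$, with $m=O(n^{2r+2}\lambda^{2r+1})$, such that the following hold for all $w=(w_0,\dots,w_k)$ and $w'$.

- (a) $\|X(w)\|^2=\|G(w)\|^2=2k$ and $\langle G(w),X(w)\rangle=0$.
- (b) If $w_0\ne w_0'$, then $|\langle G(w),X(w')\rangle|\le1/8$.
- (c) If $w_0=w_0'$ and $w\ne w'$ form a $\sigma$-pair, then $\sigma\langle G(w),X(w')\rangle\ge1/2$.
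- (d) $\|X(w)-X(w')\|^2$ is at least $1$ if $w\ne w'$, and at least $k$ if $w_0\ne w_0'$.

*Proof sketch.* For one step, nearly orthogonal vectors detect a split up to a small error. For a longer interval, we cut it into $n$ parts and store each part in one of $n$ orthogonal subspaces. A codeword determined at the start of the interval selects these subspaces. Different codewords agree in at most $\lambda$ places, so the error grows by a factor $\lambda$ per level instead of $n$. The full proof is in Appendix B.

Theorem 2 joins any number of segments. Their number does not affect the dimension.

**Theorem 2.** In Theorem 1 let $k$ be even, and put $J=\lceil\log_2(128k)\rceil$ and $R=\sqrt{8k}$. Fix $S\ge1$. To each path $w=(w_0,\dots,w_{(S+1)k})$ with $w_0=1$ one can assign $v_w\in\mathbb R$ and $x_w,g_w\in\mathbb R^{Jm}$ of norm at most $R$, with two properties. Every $\sigma$-pair satisfies

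$$\sigma\big(v_{w'}-v_w-\langle g_w,x_{w'}-x_w\rangle\big)\ge\frac{\|x_w-x_{w'}\|^2+\|g_w-g_{w'}\|^2}{256k}.\tag{1}$$

Any two paths with $w_{Sk}\ne w'_{Sk}$ satisfy

$$\|x_w-x_{w'}\|\ge2^{-S}\sqrt k.\tag{2}$$

*Proof sketch.* Segment $j$ is scaled by $2^{-j}$ and stored in copy $j\bmod J$ of $\mathbb R^m$. The values $v_w$ are chosen so that a common prefix cancels exactly. The first differing segment then dominates all remaining terms. The full proof is in Appendix C.

Inequality (1) is what the interpolation theorem requires, and (2) lets the cloud read a pointer from an accurate model. This gives the main result.

**Theorem 3.** There is an absolute constant $C$ with the following property. Let $L\ge2$, $B\ge d\ge16$ and $0<\varepsilon\le1/12$, and define

$$d_B=d\cdot\exp\big(-C\sqrt{\ln d\,\ln\ln B}\big).$$

For every even $k$ with $2\le k\le\min\{2^{-10}\sqrt\kappa,\sqrt{d_B}\}$, every $\varepsilon$-accurate $(P,B)$-protocol has

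$$P\ge k\left\lfloor\log_2\frac1{6\varepsilon}\right\rfloor.$$

*Proof sketch.* Half of the edge nodes receive a loss that interpolates Alice's paths, and the others receive a loss that interpolates Bob's. Both losses have condition number $O(k^2)$. An accurate model reveals a pointer $\Omega(k\log(1/\varepsilon))$ steps along the true path, so Lemma 1 applies. The full proof is in Appendix D.

**Observation 1.** If $B\le\exp(d^{o(1)})$, then $d_B=d^{1-o(1)}$. Such a budget covers Hessians, derivative tensors of any fixed order, and polynomially many candidate models. Some limit on $B$ is necessary: with $(\kappa/\varepsilon)^{O(d)}$ bits, an edge node can tabulate its loss in a single reply.

### D. Comparison with Momentum and Barrier Methods

**Theorem 4.** Under Assumptions 1 and 2, both protocols are deterministic and $\varepsilon$-accurate, with the following costs. The barrier protocol is applied to the losses $F_\ell/\beta$ with $\varepsilon_0=\varepsilon^2/(2\kappa)$.

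| Protocol | Cloud aggregations | Bits per edge-cloud link per aggregation |
|---|---|---|
| Momentum | $O(\sqrt\kappa\log(1/\varepsilon))$ | $O(d\log(d\kappa/\varepsilon))$ |
| Barrier | $O(\sqrt{Ld}\log(Ld\kappa/\varepsilon))$ | $O(d^2\log(Ld\kappa/\varepsilon))$ |

The proof is in Appendix E.

**Observation 2.** Let $B\le\exp(d^{o(1)})$ be large enough to run these protocols, and let $\kappa$ exceed an absolute constant. Write $P^*$ for the least number of aggregations of an $\varepsilon$-accurate protocol. Theorems 3 and 4 give

$$P^*=\Theta\big(\sqrt\kappa\log(1/\varepsilon)\big)\qquad\text{if }\kappa\le d_B,$$

for every $L\ge2$. They also give

$$P^*=d^{1/2\pm o(1)}\log(1/\varepsilon)\qquad\text{if }\kappa\ge d_B,$$

provided that $L$ and $\log\kappa$ are at most $d^{o(1)}$.

The same transition occurs without smoothness or strong convexity.

**Theorem 5.** Suppose instead that all losses are convex and $1$-Lipschitz on the unit ball. The cloud must output, with probability at least $1/2$, a point of the ball with objective gap at most $\varepsilon$. For $B\ge d\ge16$ and every even $k$ with $2\le k\le\sqrt{d_B}$, such a $(P,B)$-protocol has

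$$P\ge k\left\lfloor\log_2\frac1{240\sqrt{k\varepsilon}}\right\rfloor.$$

Conversely, $O(\min\{1/\varepsilon,\sqrt{Ld}\log(Ld/\varepsilon)\})$ aggregations suffice, with $O(d^2\log(Ld/\varepsilon))$ bits per message.

The proof is in Appendix F. In particular, the optimal number of aggregations is $\Theta(1/\varepsilon)$ whenever $\varepsilon$ is small and $1/\varepsilon\le\sqrt{d_B}$.

## V. Aggregation Periods and Training Time

In the delay model of [1], one cloud aggregation takes time

$$\tau\pi\Theta_w+\pi(\Theta_e+\Phi_{w2e})+\Theta_c+\Phi_{e2c}.$$

Here $\Theta_w,\Theta_e,\Theta_c$ are the computation delays of the three tiers, and $\Phi_{w2e},\Phi_{e2c}$ are the two link delays. Theorem 3 holds for all $\tau$ and $\pi$. In the first regime of Observation 2, the optimal worst-case training time is therefore of order

$$(\Theta_w+\Theta_e+\Theta_c+\Phi_{w2e}+\Phi_{e2c})\sqrt\kappa\log(1/\varepsilon).$$

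Momentum with $\tau=\pi=1$ attains it. Longer periods can improve this order only under further assumptions on the data.

A standard such assumption is similarity. Suppose $\nabla(F_\ell-F)$ is $\delta_c$-Lipschitz and $\nabla(F_{i,\ell}-F_\ell)$ is $\delta_w$-Lipschitz, where $2^{22}\mu\le\delta_c,\delta_w\le\beta$. The difference of two convex $\delta$-smooth functions has a $\delta$-Lipschitz gradient. We may thus apply Theorem 3 with $\beta$ replaced by $\delta_c$, and for $d_B\ge4$ we obtain

$$P=\Omega\big(\min\{\sqrt{\delta_c/\mu},\sqrt{d_B}\}\log(1/\varepsilon)\big).$$

For $\delta_c/\mu\le d_B$, this matches the round count of [7].

The lower tier has a bound of the same kind. Suppose each edge node serves the same number of workers, at least two, and let $B$ bound the worker-edge traffic. Give the two hard losses to two groups of workers under every edge node. All edge losses are then equal, and the edge nodes together with the cloud act as one coordinator without data. The proof of Theorem 3 gives

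$$K=\Omega\big(\min\{\sqrt{\delta_w/\mu},\sqrt{d_B}\}\log(1/\varepsilon)\big).$$

## VI. Conclusion

We proved a lower bound on cloud aggregations that holds for arbitrary protocols with subexponential bandwidth. Momentum is optimal until the condition number nearly reaches the dimension. Beyond that point, a barrier method is optimal up to subpolynomial factors when there are $d^{o(1)}$ edge nodes.

Two gaps remain when $\kappa$ exceeds $d_B$: the factor $d^{o(1)}$, and the factor $\sqrt L$ in the barrier bound. The barrier protocol also uses unrestricted computation and worker-edge traffic. It shows that the lower bound is sharp, and is not proposed as a practical method. Our results concern convex losses only.

## Appendix

### A. Proof of Lemma 1

Fix the shared randomness, and add empty rounds so that there are $t-1$ rounds. Let $H_p$ consist of the messages of the first $p$ rounds together with $w_1^*,\dots,w_p^*$. Each event $\{H_p=\text{const}\}$ is the product of an event for Alice and an event for Bob. Their tables are therefore independent given $H_p$.

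Let $e_p$ be the expected total variation distance between the law of $w^*_{p+1}$ given $H_p$ and the uniform law. Then $e_0=0$.

For $p\ge1$, let $M$ be the message sent in round $p$ by the owner of $h_{p+1}$. Given $H_{p-1}$, the pair $(h_{p+1},M)$ is independent of the pair formed by $w_p^*$ and the other message. Let $z(i)$ be the distance from uniform of the law of $h_{p+1}(i)$ given $(H_{p-1},M)$. Since $0\le z\le1$, independence gives

$$e_p=\mathbb E\,z(w_p^*)\le e_{p-1}+\frac1Q\sum_{i\in[Q]}\mathbb E\,z(i).$$

The entries of $h_{p+1}$ are independent, so

$$\sum_i I\big(h_{p+1}(i);H_{p-1},M\big)\le I\big(h_{p+1};H_{p-1},M\big)\le B+1+t\ln Q.$$

Pinsker's inequality and concavity of the square root now give

$$e_{t-1}\le t\sqrt{\frac{B+1+t\ln Q}{2Q}}=O\Big(\sqrt{\frac{\ln B}{B}}\Big).$$

Any guess of $w_t^*$ from $H_{t-1}$ succeeds with probability at most $1/Q+e_{t-1}$. This is below $1/2$ for large $B$. ∎

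### B. Proof of Theorem 1

*1) Two codes.* Put $\eta=1/(8n\lambda^r)$. Assign a unit vector $\varphi(u)\in\mathbb R^{m_0}$ to every tuple $u$ over $[Q]$ of length $r+1$ or $r+2$, so that distinct tuples satisfy $|\langle\varphi(u),\varphi(u')\rangle|\le\eta$. For normalized random sign vectors, a given pair fails with probability at most $2e^{-m_0\eta^2/2}$. There are at most $2Q^{r+2}$ tuples, so $m_0=O(\lambda/\eta^2)$ suffices.

Next, assign a codeword $(c_1(u),\dots,c_n(u))\in[n]^n$ to every nonempty tuple of length at most $r$, so that distinct tuples of equal length agree in at most $\lambda$ positions. For uniform random codewords, a given pair fails with probability at most

$$\binom n\lambda n^{-\lambda}\le\frac1{\lambda!}\le2^{-\lambda}.$$

There are at most $Q^{2r}<2^\lambda$ pairs, so this code exists too.

*2) Construction.* An interval of *height $h$* is a nonempty set $I$ of at most $n^h$ consecutive steps. Its *incoming label* is the label just before its first step. A *context* for $I$ is a tuple $u\in[Q]^{r-h+1}$ whose last entry is the incoming label. We define $X_I(u;w_I)$ and $G_I(u;w_I)$, where $w_I=(w_t)_{t\in I}$, by induction on $h$.

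At height $0$ we have $I=\{t\}$, and we set

$$X_I=\big(\varphi(u),\varphi(u,w_t)\big),\qquad G_I=(-1)^t\big(\varphi(u),-\varphi(u,w_t)\big).$$

At height $h+1$, fix a partition of $I$ into at most $n$ consecutive intervals $I_1,I_2,\dots$ of height $h$. Let $a_i$ be the incoming label of $I_i$, and let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis of $\mathbb R^n$. Set

$$X_I(u;w_I)=\bigoplus_i\ \mathbf e_{c_i(u)}\otimes X_{I_i}\big((u,a_i);w_{I_i}\big),$$

and define $G_I$ by the same formula with $G$ in place of $X$. The maps $X,G$ of the theorem are those of $I=\{1,\dots,k\}$ at height $r$, with context $(w_0)$.

Each level multiplies the dimension by at most $n^2$. Hence $m\le2m_0n^{2r}=O(n^{2r+2}\lambda^{2r+1})$.

*3) Inner products.* Write $\Gamma_I=\langle G_I(u;w_I),X_I(u';w'_I)\rangle$. The construction gives

$$\Gamma_I=\sum_i\mathbf 1\{c_i(u)=c_i(u')\}\,\Gamma_{I_i}.\tag{3}$$

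By induction, both vectors have squared norm $2|I|$, and $\Gamma_I=0$ when $(u;w_I)=(u';w'_I)$. This proves (a).

We claim that at height $h$,

$$u\ne u'\quad\Longrightarrow\quad|\Gamma_I|\le2\eta\lambda^h.\tag{4}$$

At height $0$, both inner products involve distinct tuples, so (4) holds. At a greater height, the contexts of all parts differ and at most $\lambda$ terms survive in (3). This proves (4). Part (b) follows, since $2\eta\lambda^r=1/(4n)\le1/8$.

Now let $u=u'$ and $w_I\ne w_I'$, and suppose that every split in $I$ has sign $\sigma$. We claim that

$$\sigma\Gamma_I\ge b_h:=1-\eta-2n\eta\sum_{j=0}^{h-1}\lambda^j.\tag{5}$$

For $h\le r$ we have $b_h\ge1-\frac18-\frac14>\frac12$.

At height $0$ the incoming labels agree, so the step is a split and $(-1)^t=\sigma$. Thus $\sigma\Gamma_I\ge1-\eta$.

At height $h+1$, all indicators in (3) equal one. The first part in which the labels differ has equal contexts, and it contributes at least $b_h$ to $\sigma\Gamma_I$. Every other part with equal contexts contributes either zero or at least $b_h$. By (4), each part with different contexts contributes at least $-2\eta\lambda^h$. This proves (5), and hence (c).

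*4) Distances.* We show by induction that $\|X_I(u;w_I)-X_I(u';w_I')\|^2$ is at least $1$ when the arguments differ, and at least $|I|$ when $u\ne u'$. At height $0$, distinct vectors $\varphi$ have squared distance at least $2-2\eta\ge1$. At a greater height, a part with $c_i(u)\ne c_i(u')$ contributes $4|I_i|$, and the induction hypothesis applies to every other part. This proves (d). ∎

### C. Proof of Theorem 2

*1) Definition.* For $0\le j\le S$, let $w^{[j]}=(w_{jk},\dots,w_{(j+1)k})$. Since $k$ is even, every segment of a $\sigma$-pair is a $\sigma$-pair. Let $X_j$ and $G_j$ be the vectors $2^{-j}X(w^{[j]})$ and $2^{-j}G(w^{[j]})$, placed in copy $j\bmod J$ of $\mathbb R^m$. Define

$$x_w=\sum_jX_j,\qquad g_w=-\sum_jG_j,\qquad v_w=-\sum_{i<j}\langle G_i,X_j\rangle.$$

Both vectors have norm at most $2\sqrt{2k}=R$. Primes denote the same quantities for $w'$.

*2) Proof of (1).* The case $w=w'$ is trivial. Otherwise let $a$ be the first index with $w^{[a]}\ne w'^{[a]}$. The incoming labels of that segment agree. Put $\Delta=v_{w'}-v_w-\langle g_w,x_{w'}-x_w\rangle$. Expanding and using $\langle G_j,X_j\rangle=0$ gives

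$$\Delta=\sum_j\langle G_j,X_j'\rangle+\sum_{i<j}\Big(\langle G_i-G_i',X_j'\rangle+\langle G_j,X_i'-X_i\rangle\Big).$$

By Theorem 1(a)–(c), the first sum multiplied by $\sigma$ is at least

$$\frac{4^{-a}}2-\frac18\sum_{j>a}4^{-j}\ge\frac{11}{24}\,4^{-a}.$$

A term of the second sum vanishes unless $i\ge a$ and $J$ divides $j-i$. Each remaining term has absolute value at most $8k\,2^{-i-j}$. Since $2^J\ge128k$, the second sum has absolute value at most

$$8k\cdot\frac43\,4^{-a}\cdot2^{1-J}\le\frac{4^{-a}}6.$$

Hence $\sigma\Delta\ge4^{-a}/4$. Both $\|x_w-x_{w'}\|$ and $\|g_w-g_{w'}\|$ are at most $4\sqrt{2k}\,2^{-a}$. Their squares sum to at most $64k\,4^{-a}$, which proves (1).

*3) Proof of (2).* Consider copy $S\bmod J$, and let $i$ be the first segment stored there on which the paths differ. If $i=S$, then (2) follows from Theorem 1(d). Otherwise $i\le S-J$, and the distance within this copy is at least

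$$2^{-i}\Big(1-2\sqrt{2k}\sum_{q\ge1}2^{-qJ}\Big)\ge2^{-i-1}\ge2^{J-1-S}\ge2^{-S}\sqrt k.\qquad∎$$

### D. Proof of Theorem 3

*1) Parameters.* For $C$ large, the existence of an admissible $k$ implies that $d$, and hence $B$, is large. It also implies $\ln\ln B\le\ln d$. Put

$$Q=B^4,\qquad E=\sqrt{\ln d\,\ln\ln B},\qquad r=\big\lceil\sqrt{\ln d/\ln\ln B}\,\big\rceil.$$

Since $B\ge d$, we have $\ln\lambda=O(\ln\ln B)$, and so $\lambda^{2r+1}=e^{O(E)}$. Since $n\le2k^{1/r}$ and $k\le\sqrt d$,

$$n^{2r+2}\le4^{r+1}k^2d^{1/r}=k^2e^{O(E)}.$$

Also $J=e^{O(E)}$. Thus $Jm\le k^2e^{O(E)}\le d$ when $C$ is large, and we regard all vectors as elements of $\mathbb R^d$.

Suppose that $P$ is smaller than claimed, and let $S=\lfloor P/k\rfloor+1$. Messages are nonempty, so we may assume $P\le B$. Then

$$P<Sk\le2B,\qquad 6\varepsilon\le2^{-S}.$$

Apply Theorem 2 with this $S$.

*2) The two losses.* Let $W_{+}$ be the set of paths that obey Alice's tables, and let $W_{-}$ be the set that obey Bob's. Put $\mu_0=1/(256k)$. For $w\in W_\sigma$, consider the triples

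$$\Big(x_w,\ \ \sigma g_w-\mu_0x_w,\ \ \sigma v_w-\frac{\mu_0}2\|x_w\|^2\Big).$$

For two such paths, write $Z=\|x_w-x_{w'}\|^2+\|g_w-g_{w'}\|^2$. By (1), the left side of the interpolation inequality is

$$\sigma\Delta-\frac{\mu_0}2\|x_w-x_{w'}\|^2\ge\frac Z{512k}.$$

The squared difference of the two prescribed gradients is at most $2Z$. The interpolation theorem therefore applies with $H=512k$.

Adding $\frac{\mu_0}2\|x\|^2$ back gives a $\mu_0$-strongly convex, $513k$-smooth function $f_\sigma$ with

$$\nabla f_\sigma(x_w)=\sigma g_w\qquad\text{for all }w\in W_\sigma.$$

In particular, $\|\nabla f_\sigma(0)\|\le514kR$. Fix one such function for each possible set $W_\sigma$. Then $f_+$ depends only on Alice's tables, and $f_-$ only on Bob's. The true path lies in both sets, so $x_{w^*}$ minimizes $f_++f_-$.

*3) The network.* Divide the edge nodes into two groups whose shares $p_+$ and $p_-$ lie in $[1/3,2/3]$. Give every worker in group $\sigma$ the loss

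$$x\mapsto\frac{\beta}{771kR^2}\cdot\frac{f_\sigma(Rx)}{2p_\sigma}.$$

This loss is $\beta$-smooth, and its gradient at $0$ has norm at most $\beta$. Its strong convexity parameter is at least $\beta/(2^{19}k^2)\ge\mu$. The average $F$ is a positive multiple of $(f_++f_-)(Rx)$, so $x^*=x_{w^*}/R$. Assumptions 1 and 2 hold.

*4) Reduction.* Alice and Bob each simulate one group. Both simulate the cloud, by exchanging the replies of their edge nodes. This takes $P$ simultaneous rounds and at most $B$ bits.

With probability at least $1/2$,

$$\|R\hat x-x_{w^*}\|\le\varepsilon\sqrt{8k}<\tfrac12\,2^{-S}\sqrt k.$$

By (2), any path $w$ for which $x_w$ is nearest to $R\hat x$ then has $w_{Sk}=w^*_{Sk}$. This contradicts Lemma 1 with $t=Sk$. ∎

### E. Proof of Theorem 4

*1) Momentum.* Suppose each gradient has error at most $e$. By [24, Proposition 2], Nesterov's method satisfies

$$F(x_t)-F(x^*)\le\frac{2\beta}{(t+1)^2}\Big(\|x_0-x^*\|+\frac{t(t+1)e}{\beta}\Big)^2.\tag{6}$$

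Take $t=\lceil8\sqrt\kappa\rceil$ and $e=\beta\varepsilon/(t(t+1))$. Strong convexity gives $\|x_t-x^*\|\le(\|x_0-x^*\|+\varepsilon)/4$. Thus $O(\log(1/\varepsilon))$ restarts suffice.

By (6), all query points, and all gradients divided by $\beta$, have norm polynomial in $\kappa$. Rounding them to $O(\log(d\kappa/\varepsilon))$ bits per coordinate keeps the gradient error below $e$.

*2) Barrier facts.* The universal barrier of a convex body in $\mathbb R^{d+1}$ is self-concordant with parameter $d+1$ [22], [23]. Hence $\Phi$ has parameter $\nu$. Its domain $\mathcal D$ contains the open unit ball around $u_0$ and has diameter at most $\Lambda$.

Let $\|\cdot\|_u$ be the norm given by $\nabla^2\Phi(u)$, and let $\|\cdot\|_u^*$ be its dual. Let $u_\theta$ minimize $\langle\theta,u\rangle+\Phi(u)$, and put $\xi=\|\theta+\nabla\Phi(u)\|_u^*$. We use the following standard facts [5, Chapter 5].

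- (i) If $s=\|z\|_u<1$, then $u+z\in\mathcal D$. The Hessians at $u$ and $u+z$ agree within factors $(1-s)^{\pm2}$.
- (ii) If $\xi<1$, then $\|u-u_\theta\|_u\le\xi/(1-\xi)$. A Newton step reduces $\xi$ to at most $(\xi/(1-\xi))^2$.
- (iii) We have $\|\nabla\Phi(u)\|_u^*\le\sqrt\nu$, and $\langle\nabla\Phi(u),u'-u\rangle\le\nu$ for all $u'\in\mathcal D$.
- (iv) If $u'\in\mathcal D$ and $\langle\nabla\Phi(u),u'-u\rangle\ge0$, then $\|u'-u\|_u\le3\nu$.

*3) Number of steps.* We maintain $\xi\le1/8$. By (iii), this gives $\|\theta\|_u^*\le\sqrt\nu+1/8$, so scaling $\theta$ raises $\xi$ to at most $1/5$. By (i), $\|\cdot\|_u^*\le\Lambda\|\cdot\|$, so the switch to $c/(32\Lambda)$ also leaves $\xi\le1/5$. An exact Newton step then gives $\xi\le1/16$.

Fact (iii) and the ball around $u_0$ give $\|\nabla\Phi(u_0)\|\le\nu$. There are therefore $O(\sqrt\nu\log(\nu/\varepsilon_0))$ steps.

At the end, (iii) bounds the gap of $u_\theta$ in the objective $\langle c,\cdot\rangle$ by $\nu/t$. By (ii), the gap of $u$ is at most $2\nu/t\le\varepsilon_0/2$. Replacing $\tilde F_\ell$ by $F_\ell$ adds at most $\varepsilon_0/2$. With $\varepsilon_0=\varepsilon^2/(2\kappa)$, strong convexity gives $\|\hat x-x^*\|\le\varepsilon$.

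*4) Precision.* By (i), $\nabla^2\Phi\succeq\Lambda^{-2}I$ everywhere. For an upper bound, suppose $u_\theta\ne u_0$ and let $\psi(s)=\Phi(u_0+s(u_\theta-u_0))$. Let the ray leave $\mathcal D$ at $s=b>1$. Fact (i) gives $\psi''(s)\ge(b-s)^{-2}$. Integrating over $[0,1]$ yields

$$\frac1{b-1}\le1+\Lambda(\|\theta\|+\nu).$$

By convexity, $\mathcal D$ contains the open ball around $u_\theta$ of radius

$$1-\frac1b\ge\frac1{2+\Lambda(\|\theta\|+\nu)}.$$

A ball of the latter radius also exists when $u_\theta=u_0$. Apply (iv) to one of each pair of opposite points of this ball. It follows that $\nabla^2\Phi(u_\theta)$ is bounded by a polynomial in $\nu/\varepsilon_0$. By (i) and (ii), the same is true at the iterates.

All gradients, Hessians and inverse Hessians are thus polynomially bounded. So $O(\log(\nu/\varepsilon_0))$ bits per number give the initial $\theta$ with $\xi\le1/8$, and give each Newton iterate to within $1/50$ in its local norm. By (i), such an error keeps $\xi\le1/8$. ∎

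### F. Proof of Theorem 5

*1) Lower bound.* We may assume $\varepsilon':=40\sqrt{k\varepsilon}\le1/12$, since the claim is otherwise trivial. Follow Appendix D with accuracy $\varepsilon'$, but use the functions

$$f_\sigma(x)=\max_{w\in W_\sigma}\Big\{\sigma v_w+\sigma\langle g_w,x-x_w\rangle+\frac{\mu_0}2\|x-x_w\|^2\Big\}.$$

They are convex and $2R$-Lipschitz on the ball of radius $R$. By (1), $f_\sigma(x_{w^*})=\sigma v_{w^*}$. Taking $w=w^*$ in both maxima gives

$$f_+(x)+f_-(x)\ge\mu_0\|x-x_{w^*}\|^2,$$

with equality at $x_{w^*}$.

Give the workers of group $\sigma$ the loss $f_\sigma(Rx)/(6p_\sigma R^2)$, which is $1$-Lipschitz on the unit ball. Then $x^*=x_{w^*}/R$, and $F(x)-F(x^*)\ge\mu_0\|x-x^*\|^2/6$. An objective gap of at most $\varepsilon$ therefore implies $\|\hat x-x^*\|\le\sqrt{1536k\varepsilon}\le\varepsilon'$. The reduction in Appendix D gives the claim.

*2) Upper bound.* Algorithm 1 applies directly with $\varepsilon_0=\varepsilon$. For the other bound we use the smoothing suggested in [6]. Each edge node extends its loss to a convex $1$-Lipschitz function on $\mathbb R^d$, and returns gradients of its Moreau envelope with parameter $\varepsilon$. The envelope is $(1/\varepsilon)$-smooth and lies at most $\varepsilon/2$ below the loss. Inequality (6) also holds for the projected method [24], and gives accuracy $\varepsilon$ after $O(1/\varepsilon)$ aggregations. ∎
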